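\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\sC}{\mathsf C}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Bel}{\mathsf{Bel}}
\newcommand{\Seg}{\mathsf{Seg}}
\newcommand{\lP}{\underline P}
\newcommand{\uP}{\overline P}
\newcommand{\uE}{\overline E}

\title{A Classification of Optimal Transport Theories for Credal Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

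\begin{document}
\maketitle

\begin{abstract}
We classify the families of credal sets within which Kantorovich's problem defines a distance. A family is only required to contain the precise probabilities and to be closed under pushforwards and limits. Its members need not be determined by their lower probabilities, and it need not be closed under mixtures. Suppose that the optimal upper expected cost satisfies the triangle inequality on the real line, even up to a constant. Then the family consists of all credal sets, of the cores of belief functions, or of the line segments obeying a fixed likelihood ratio bound, or else its lower probabilities come from random pairs of points through an explicit formula. All these cases occur. Once the family contains a single $\epsilon$-contamination on three points, only the first two remain. The same classification tells when compatible marginals can be glued, and when there is a source for which Monge's and Kantorovich's problems have equal values.
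\end{abstract}

\section{Introduction}

Optimal transport compares two probability measures by the least cost of turning one into the other. Monge asks for a map that does so, while Kantorovich allows any joint distribution with the given marginals. Three facts support the classical theory. Plans with a common marginal can be glued. Kantorovich's cost yields a metric, the Wasserstein distance. Finally, on a rich enough sample space every plan is realized by maps.

When the data generating process is only partly known, a probability measure is replaced by a \emph{credal set}, a closed convex set of probabilities \cite{walley}. One usually works within a manageable family of such sets: contamination neighborhoods, cores of $2$-monotone lower probabilities, belief functions, or convex hulls of a few distributions. A transport plan is then a joint credal set from the same family.

Caprio \cite{caprio} formulated Monge's and Kantorovich's problems for lower probabilities. He showed that for $\epsilon$-contaminations, with suitably restricted plans, they reduce to the classical problems. He also proposed to express the Hausdorff--Wasserstein distance between credal sets as a transport cost, to find out when the two problems agree, and to extend the theory to credal sets that are not determined by lower probabilities.

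\textbf{Contributions.} We determine how far this program can be taken.

\textbf{Question 1:} Within which families of credal sets do the three classical facts survive?

We show that the three facts are equivalent, and that they hold only for families of four kinds (Theorem \ref{main}). Three kinds are determined completely. For the fourth we determine the lower probabilities exactly; these do not in general determine the credal sets.

\textbf{Question 2:} Which of these families accommodate $\epsilon$-contaminations?

Exactly two do: the cores of belief functions, and all credal sets (Corollary \ref{two}). Thus one contamination on three points, together with the triangle inequality, forces the whole of Dempster--Shafer theory into the family. One further credal set that is not the core of a belief function forces every credal set into it.

\textbf{Motivation and Related Work.} Transport problems for capacities and belief functions are studied in \cite{bronevich,gal,lorenzini,torra}. Chau, Caprio and Muandet \cite{chau} define distances between capacities through test functions, and recover Caprio's cost for contaminations. B\'erczi et al.\ \cite{berczi} prove that any two submodular capacities have a submodular coupling, which is gluing over a trivial marginal.

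The closest earlier results give sufficient conditions. Baldan et al.\ \cite{baldan} show, for general set functors, that gluing (preservation of weak pullbacks) gives a Wasserstein pseudometric. Gluing for unrestricted credal sets belongs to the theory of the marginal problem \cite{miranda}. The Hausdorff--Wasserstein metric, its description by couplings and its dual formula are treated in \cite{mio,wild22,wild25}. Our contribution is the converse, which rules out every other candidate at once. We are not aware of an earlier classification for general credal sets.

We borrow two ideas. The sample space of Lemma \ref{rich} is built by amalgamation in the manner of Fra\"iss\'e \cite{fraisse}. Lemma \ref{masses} uses the observation that inner measures are belief functions \cite{fagin}.

\textbf{Structure of the Paper.} Section \ref{back} fixes the definitions. Section \ref{results} states and proves the classification, and Section \ref{concl} concludes. Appendix \ref{choice} explains the hypotheses, and Appendix \ref{richproof} constructs the sample space.

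\section{Background}\label{back}

State spaces $\X,\Y$ are finite and nonempty; general spaces are treated in Corollary \ref{infinite}. For nonempty $S\subseteq\X$, let $\Delta_S$ be the set of probabilities concentrated on $S$. A credal set is a nonempty compact convex set $\cP\subseteq\Delta_\X$. Its upper expectation and its lower and upper probabilities are
\[
\uE_\cP f=\max_{P\in\cP}E_Pf,\qquad \lP(A)=\min_{P\in\cP}P(A),\qquad \uP(A)=\max_{P\in\cP}P(A).
\]
The upper expectation determines $\cP$. We put $T_\#\cP=\{T_\#P:P\in\cP\}$. An $\epsilon$-contamination is a set $(1-\epsilon)P+\epsilon\Delta_\X$ with $0<\epsilon\le1$.

A \emph{mass function} $m$ is a probability vector indexed by the nonempty subsets of $\X$. The credal set
\[
\mathcal B(m)=\sum_S m(S)\Delta_S
\]
is the core of the belief function $A\mapsto\sum_{S\subseteq A}m(S)$ \cite{shafer}. This belief function is its lower probability, so $\mathcal B(m)$ determines $m$ by M\"obius inversion. Its upper expectation is $\sum_Sm(S)\max_Sf$. Also $T_\#\mathcal B(m)=\mathcal B(T_\#m)$, where $T_\#m$ is the image of $m$ under $S\mapsto T(S)$.

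\begin{definition}[Model]
A \emph{model} $\sC$ assigns to each $\X$ a family $\sC(\X)$ of credal sets on $\X$ such that:
\begin{itemize}
\item[(M1)] $\{P\}\in\sC(\X)$ for every $P\in\Delta_\X$;
\item[(M2)] $T_\#\cP\in\sC(\Y)$ for every $\cP\in\sC(\X)$ and $T:\X\to\Y$;
\item[(M3)] $\sC(\X)$ is closed, hence compact, for Hausdorff convergence.
\end{itemize}
\end{definition}

\begin{definition}[Kantorovich's Problem Within a Model]
For $\cP\in\sC(\X)$ and $\cQ\in\sC(\Y)$, let $\Gamma_\sC(\cP,\cQ)$ be the set of \emph{plans}, that is, of members of $\sC(\X\times\Y)$ with marginals $\cP$ and $\cQ$. If $\X=\Y$ has a metric $d$ and $1\le p<\infty$, put
\[
W_p^\sC(\cP,\cQ)=\inf\bigl\{(\uE_\cG\, d^p)^{1/p}:\cG\in\Gamma_\sC(\cP,\cQ)\bigr\}.
\]
\end{definition}

The infimum is attained if a plan exists, and is $\infty$ otherwise. We price plans by upper expectations because lower ones violate the triangle inequality in every imprecise model (Appendix \ref{choice}).

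\begin{definition}[Gluing]
A model has the \emph{gluing property} if, whenever $\cP_i\in\sC(\X_i)$ and $T_i:\X_i\to\Y$ satisfy $T_{1\#}\cP_1=T_{2\#}\cP_2$, some plan in $\Gamma_\sC(\cP_1,\cP_2)$ has all its members concentrated on $\{(x_1,x_2):T_1x_1=T_2x_2\}$.
\end{definition}

\begin{definition}[Source]
Let $\Theta$ be a convex weak$^\star$-compact set of finitely additive probabilities on an algebra $\mathcal F$ of subsets of $\Omega$. A \emph{variable} is an $\mathcal F$-measurable map $\xi$ into a finite set, and its \emph{law} is the credal set $\xi_\#\Theta$. We call $(\Omega,\mathcal F,\Theta)$ a \emph{source} for $\sC$ if every law belongs to $\sC$.
\end{definition}

Equalities, inclusions and partitions of events are understood up to events that are null for every $\theta\in\Theta$.

\section{Main Results}\label{results}

The following models appear in the classification.
\begin{itemize}
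\item $\All$ consists of all credal sets.
\item $\Bel$ consists of the sets $\mathcal B(m)$.
\item For $0\le\lambda\le1$, $\Seg_\lambda$ consists of the segments $\{P+t\nu:|t|\le1\}$, where $P\in\Delta_\X$, $\sum_x\nu(x)=0$ and $|\nu|\le\lambda P$ pointwise. Thus $\Seg_0$ is classical probability, and $\Seg_1$ contains every segment.
\item A \emph{gauge} is a continuous strictly increasing function $g$ on $[0,1]$ such that $0\le g(s)\le s$ and $g(s)/s$ is nonincreasing. We call $\sC$ a \emph{pair model} with gauge $g$ if, for each $\X$, the lower probabilities of the members of $\sC(\X)$ are exactly the functions
\begin{equation}\label{pair}
\lP(A)=\sum_{S\subseteq A}m(S)+\frac{s_m(A)-g(s_m(A))}{2}.
\end{equation}
Here $m$ ranges over the mass functions carried by sets with at most two points, and $s_m(A)$ is the total mass of the sets that meet both $A$ and $A^c$.
\end{itemize}

\begin{theorem}[Classification]\label{main}
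Let $\sC$ be a model. Suppose there are $p,K\in[1,\infty)$ such that
\begin{equation}\label{quasi}
W_p^\sC(\cP_1,\cP_3)\le K\bigl(W_p^\sC(\cP_1,\cP_2)+W_p^\sC(\cP_2,\cP_3)\bigr)
\end{equation}
for every finite $\X\subset\mathbb R$ and all $\cP_1,\cP_2,\cP_3\in\sC(\X)$. Then $\sC$ is $\All$, $\Bel$, some $\Seg_\lambda$, or a pair model.

Conversely, $W_p^\sC$ is a metric for all $p$ and all finite metric spaces when $\sC$ is $\All$, $\Bel$ or any $\Seg_\lambda$. The same holds for at least one pair model with each gauge.
\end{theorem}

The difficulty is that gluing provides some plan, with no control over which one. We therefore place the whole model on one source and use only constructions whose outcome is forced. The proof then turns on one question: is the intersection of two events with precise probabilities again precise? A negative answer leads to segments or to all credal sets (Section \ref{caseB}). A positive answer leads to classical probability, pair models or belief functions (Section \ref{caseA}).

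\subsection{The Triangle Inequality, Gluing, And Monge's Problem}

\begin{lemma}[A Rich Source]\label{rich}
A model with the gluing property has a source such that:
\begin{itemize}
\item[(R1)] if $\xi$ is a variable and $\cG\in\sC(\X\times\Y)$ has first marginal $\xi_\#\Theta$, then $(\xi,\eta)$ has law $\cG$ for some variable $\eta$;
\item[(R2)] there is an increasing family of events $(\Omega_t)_{0\le t\le1}$ with $\theta(\Omega_t)=t$ for all $\theta\in\Theta$.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{richproof}.

\begin{proposition}[The Three Classical Facts Are Equivalent]\label{equiv}
For a model $\sC$, the following are equivalent.
\begin{itemize}
\item[(a)] $W_p^\sC$ is a metric for every $p$ and every finite metric space.
\item[(b)] Inequality \eqref{quasi} holds on finite subsets of $\mathbb R$, for some $p$ and $K$.
\item[(c)] $\sC$ has the gluing property.
\item[(d)] There is a source such that, for every variable $\xi$ into $\X$, every $\cQ\in\sC(\Y)$ and every cost $h:\X\times\Y\to\mathbb R_+$, Monge's and Kantorovich's minima exist and agree:
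\[
\min\{\uE_\Theta\, h(\xi,\eta):\eta_\#\Theta=\cQ\}=\min\{\uE_\cG\, h:\cG\in\Gamma_\sC(\xi_\#\Theta,\cQ)\}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Clearly (a) implies (b). Assume (b), and let $T_{1\#}\cP_1=T_{2\#}\cP_2=\cQ$. Identify $\Y$ with a set of integers. For $0<\delta<1/4$, choose injections $e_i:\X_i\to\mathbb R$ with $|e_i-T_i|\le\delta$, and work in $\Y\cup e_1(\X_1)\cup e_2(\X_2)$. The plan $(e_i,T_i)_\#\cP_i$ shows that $W_p^\sC(e_{i\#}\cP_i,\cQ)\le\delta$. Hence $W_p^\sC(e_{1\#}\cP_1,e_{2\#}\cP_2)\le2K\delta$. Push an optimal plan forward by left inverses of $e_1$ and $e_2$. By Markov's inequality, the resulting member of $\Gamma_\sC(\cP_1,\cP_2)$ gives $\{T_1x_1\ne T_2x_2\}$ upper probability at most $(4K\delta)^p$. A limit point as $\delta\to0$ proves (c).

Lemma \ref{rich} shows that (c) implies (d). Assume (d), and let $\cP_1,\cP_2,\cP_3$ be given. Starting from a constant variable, we find successively $\xi_1,\xi_2,\xi_3$ with these laws, such that the laws of $(\xi_1,\xi_2)$ and $(\xi_2,\xi_3)$ are optimal plans. Minkowski's inequality under each $\theta$ gives the triangle inequality. Finiteness, symmetry and $W_p^\sC(\cP,\cP)=0$ are clear. A plan of cost zero is concentrated on the diagonal, so its marginals agree.
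\end{proof}

\begin{proposition}[All Cases Occur]\label{examples}
The models $\All$, $\Bel$ and $\Seg_\lambda$ have the gluing property, and so does some pair model with any given gauge.
\end{proposition}

\begin{proof}
We use the classical gluing lemma throughout; it covers $\Seg_0$. For $\All$, take all probabilities on $\{T_1x_1=T_2x_2\}$ whose marginals lie in $\cP_1$ and $\cP_2$.

For $\lambda>0$, the members of $\Seg_\lambda$ are the sets
\begin{equation}\label{UV}
\Bigl\{\tfrac{1+\lambda t}{2}\,U+\tfrac{1-\lambda t}{2}\,V:|t|\le1\Bigr\},\qquad U,V\in\Delta_\X,
\end{equation}
and the set determines the unordered pair $\{U,V\}$. After relabeling, glue $U_1$ with $U_2$, and $V_1$ with $V_2$.

For $\Bel$, the mass functions satisfy $T_{1\#}m_1=T_{2\#}m_2$. Couple them so that $T_1(S_1)=T_2(S_2)$. Give the mass of $(S_1,S_2)$ to a subset of $\{T_1x_1=T_2x_2\}$ with projections $S_1$ and $S_2$. Note that if $S_1$ and $S_2$ have at most two points, this subset can be chosen with at most two points.

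Now let $g$ be a gauge, and let $m$ be carried by sets with at most two points. Write $\operatorname{av}_Sf$ for the average of $f$ on $S$, $\operatorname{osc}_Sf=\max_Sf-\min_Sf$, and $\|v\|=\sum_Sv(S)$. In analogy with Marcinkiewicz norms, consider
\begin{equation}\label{marc}
f\longmapsto\sum_Sm(S)\operatorname{av}_Sf+\frac12\sup_{0\le v\le m,\ v\ne0}\frac{g(\|v\|)}{\|v\|}\sum_Sv(S)\operatorname{osc}_Sf .
\end{equation}
Since $g(s)\le s$, this is a supremum of expectations, and hence the upper expectation of a credal set $\mathcal D_g(m)$. It depends continuously on $m$. Moreover $T_\#\mathcal D_g(m)=\mathcal D_g(T_\#m)$, because the vectors between $0$ and $T_\#m$ are the images of those between $0$ and $m$. So these sets form a model.

For $f=1_A$ and $s=s_m(A)$, the expression under the supremum is at most $g(\|v\|)\min(1,s/\|v\|)\le g(s)$. If $s>0$, equality holds when $v$ is the restriction of $m$ to the sets meeting both $A$ and $A^c$. This gives \eqref{pair}. As $g$ is injective, $\uP-\lP$ determines $s_m$, and then \eqref{pair} determines $m$. The argument for $\Bel$ now proves gluing.
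\end{proof}

\subsection{Precise Events}

Until the end of Section \ref{caseA}, fix a model with the gluing property and a source as in Lemma \ref{rich}. The symbols $\lP,\uP$ now refer to $\Theta$, and an equation involving an unspecified $\theta$ is asserted for all $\theta\in\Theta$.

The law of a list of events is the law of their indicators. The law of a single event is determined by its center and radius,
\[
c(A)=\tfrac12\bigl(\uP(A)+\lP(A)\bigr),\qquad r(A)=\tfrac12\bigl(\uP(A)-\lP(A)\bigr).
\]
An event $Z$ is \emph{precise} if $r(Z)=0$. Its \emph{mass} $|Z|$ is then the common value of $\theta(Z)$. Complements, disjoint unions and differences of nested precise events are precise.

A partition $A_1,\dots,A_k$ of a precise event $Z$ with $|Z|>0$ is \emph{vacuous} if $\uP(A_i)=|Z|$ for every $i$. Equivalently, the vector $(\theta(A_i)/|Z|)_i$ ranges over the whole simplex.

\begin{lemma}[Operations on the Source]\label{ops}
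The following hold.
\begin{itemize}
\item[(O1)] If $\cP$ is in $\sC$ and $\xi$ has law $T_\#\cP$, then $\xi=T\circ\eta$ for some $\eta$ with law $\cP$. In particular, every member of $\sC$ is a law, and a precise event $Z$ splits into precise events with any prescribed masses summing to $|Z|$.
\item[(O2)] If $\xi$ and $\xi'$ have the same law, then for each $\eta$ there is $\eta'$ such that $(\xi,\eta)$ and $(\xi',\eta')$ have the same law.
\item[(O3)] Let $Z,Z'$ be precise with equal masses, and let $B$ be disjoint from both. Any events $A_1,\dots,A_k\subseteq Z$ have \emph{copies} $A_1',\dots,A_k'\subseteq Z'$ such that $(B,Z,A_1,\dots,A_k)$ and $(B,Z',A_1',\dots,A_k')$ have the same law.
\item[(O4)] If $Z$ has a vacuous partition into three events, it has one into $k$ events for every $k$.
\end{itemize}
\end{lemma}

\begin{proof}
For (O1), apply (R1) to $(T,\mathrm{id})_\#\cP$; the last assertion also uses (M1). For (O2), apply (R1) to $\xi'$ and the law of $(\xi,\eta)$. Since $(B,Z)$ and $(B,Z')$ have the same law, (O3) follows from (O2).

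Let $A_1,\dots,A_k$ be a vacuous partition of $Z$, with $k\ge3$. Then $(Z,A_k)$ and $(Z,A_1\cup A_2)$ have the same law. By (O2), $A_k$ splits into two events of upper probability $|Z|$. Induction proves (O4), since merging cells also preserves vacuity.
\end{proof}

We will use (O3) in the following way. If $\theta(A)=\alpha+\beta\theta(B)$, then a copy $A'$ satisfies the same identity, so $\theta(A')=\theta(A)$.

\subsection{When Precise Events Do Not Form An Algebra}\label{caseB}

In this subsection we assume that two precise events have an intersection that is not precise. We first show that two small events whose probabilities move together can be replicated across the whole source.

\begin{lemma}[Replication]\label{replicate}
Let $Y_n,Y_n'$ be disjoint precise events of mass $z_n>0$, with $z_n\to0$. Let $A_n\subseteq Y_n$ and $A_n'\subseteq Y_n'$ satisfy $\theta(A_n)=\theta(A_n')$. If the range of $\theta(A_n)/z_n$ converges to $[l,u]$, then
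\[
\{tU+(1-t)V:l\le t\le u\}\in\sC(\X)\qquad\text{for all }U,V\in\Delta_\X .
\]
\end{lemma}

\begin{proof}
Split $\Omega\setminus Y_n'$ into precise pieces of mass $z_n$ and a smaller remainder. By (O3) with $B=A_n'$, each piece $Y$ contains an event $A_Y$ with $\theta(A_Y)=\theta(A_n)$. Label the pieces by pairs $(x,y)$, so that those labeled $(x,y)$ have total mass $U(x)V(y)+O(z_n)$. On such a piece put $\xi=x$ on $A_Y$ and $\xi=y$ on $Y\setminus A_Y$. Define $\xi$ arbitrarily elsewhere. Then $\xi_\#\theta=tU+(1-t)V+O(z_n)$ uniformly in $\theta$, where $t=\theta(A_n)/z_n$. Apply (M3).
\end{proof}

\begin{lemma}[The Segments of the Model]\label{segments}
There is $\lambda\in(0,1]$ such that $\Seg_\lambda\subseteq\sC$ and $r(A)\le\lambda c(A)$ for every event $A$. Consequently, the members of $\sC$ of dimension at most one are exactly those of $\Seg_\lambda$.
\end{lemma}

\begin{proof}
Let $Z,Z'$ be precise with $\rho=r(Z\cap Z')>0$. Then $|Z|>0$ and $|Z'|<1$. Split $Z$ into $n$ precise events of mass $z_n=|Z|/n$. The radius is subadditive over disjoint unions, so one of them, $Z_n$, has $r(Z_n\cap Z')\ge\rho z_n$.

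For large $n$, choose disjoint precise $Y_n,Y_n'\subseteq\Omega\setminus Z'$ of mass $z_n$. The event $B=Z'\setminus Z_n$ is disjoint from $Z_n,Y_n,Y_n'$, and
\[
\theta(Z_n\cap Z')=|Z'|-\theta(B).
\]
By (O3), $Y_n$ and $Y_n'$ each contain an event of probability $\theta(Z_n\cap Z')$. Along a subsequence, Lemma \ref{replicate} applies with $u-l\ge2\rho$. If $\nu$ has sum zero and $|\nu|\le\rho P$, then
\[
U=P+\frac{2-u-l}{u-l}\,\nu,\qquad V=P-\frac{u+l}{u-l}\,\nu
\]
are probabilities, and the lemma yields the segment from $P-\nu$ to $P+\nu$. Hence $\Seg_\rho\subseteq\sC$. By (M3), there is a largest $\lambda\in(0,1]$ with $\Seg_\lambda\subseteq\sC$.

Suppose that $\kappa=r(A)-\lambda c(A)>0$ for some event $A$. The function
\[
r-\lambda c=\tfrac{1-\lambda}{2}\,\uP-\tfrac{1+\lambda}{2}\,\lP
\]
is subadditive over disjoint unions. So there is a precise event $H_n$ of mass $1/n$ such that the radius $r_n$ and center $c_n$ of $A\cap H_n$ satisfy $r_n-\lambda c_n\ge\kappa/n$. In particular,
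\[
0<r_n\le c_n\le1/n,\qquad r_n/c_n\ge\lambda+\kappa .
\]
For large $n$, add to $A\cap H_n$ a precise event of mass $r_n/\lambda-c_n$ lying outside $H_n$. The union has center $r_n/\lambda$ and radius $r_n$. By (O2), \emph{every} event with this center and radius contains a precise event of mass $r_n/\lambda-c_n$.

Since $\Seg_\lambda\subseteq\sC$, for large $n$ there are four disjoint events with probabilities
\[
r_n/\lambda+tr_n,\quad r_n/\lambda-tr_n,\quad r_n/\lambda+tr_n,\quad r_n/\lambda-tr_n,
\]
where $t=t(\theta)$ ranges over $[-1,1]$. Remove from each a precise event of mass $r_n/\lambda-c_n$. The probabilities become $c_n\pm tr_n$. The first two events, and likewise the last two, now have a precise union of mass $2c_n$.

Pass to a subsequence on which $r_n/c_n\to\lambda'\in[\lambda+\kappa,1]$. Lemma \ref{replicate} applies with $[l,u]=[\frac{1-\lambda'}2,\frac{1+\lambda'}2]$. By \eqref{UV}, $\Seg_{\lambda'}\subseteq\sC$, contradicting the choice of $\lambda$. So $r\le\lambda c$. Applying this to the events $\{\xi=x\}$ gives the last assertion.
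\end{proof}

A \emph{parameter} is a function $a(\theta)=E_\theta f$ with range $[-1,1]$, where $f$ is a real-valued variable. An event $A$ \emph{carries} $a$ if $r(A)>0$ and $\theta(A)=c(A)+r(A)a(\theta)$. The next lemma shows that every parameter is carried by an event. This gives us access to the part of a credal set that its lower probability does not record.

\begin{lemma}[Expectations Become Probabilities]\label{carry}
With $\lambda$ as in Lemma \ref{segments}, the following hold.
\begin{itemize}
\item[(i)] Every event $A$ contains a precise event of mass $c(A)-r(A)/\lambda$.
\item[(ii)] Let $A$ carry $a$, let $Y$ be precise and disjoint from $A$, and let $|\beta|\le\lambda$. Then $Y$ contains an event of probability $\frac12|Y|(1+\beta a(\theta))$.
\item[(iii)] For every parameter $a$ and every $0<\gamma\le1/2$, some event has probability $\gamma(1+\lambda a(\theta))$.
\end{itemize}
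\end{lemma}

\begin{proof}
(i) Write $c=c(A)$ and $r=r(A)$. By Lemma \ref{segments} for $A$ and $A^c$, the segment
\[
\{(c-r/\lambda,\ r/\lambda+tr,\ 1-c-tr):|t|\le1\}
\]
is in $\Seg_\lambda$. Merging the first two coordinates gives the law of $A$. Apply (O1).

(ii) The law of the partition $A,Y,(A\cup Y)^c$ is a segment, parametrized by $t=a(\theta)$. It is therefore in $\Seg_\lambda$. It remains in $\Seg_\lambda$ when the coordinate $|Y|$ is split into $\frac12|Y|(1\pm\beta t)$. Apply (O1), noting that $\theta(A)$ determines $t$.

(iii) Suppose first that an event $A$ carries $a$. Write the law of $1_A$ in the form \eqref{UV}, with $t=a(\theta)$. Let $U'$ and $V'$ be Bernoulli laws with means $2\gamma$ and $0$. Apply (R1) to the segment \eqref{UV} built from $U\otimes U'$ and $V\otimes V'$. Again $\theta(A)$ determines $t$, so $\theta(\eta=1)=\gamma(1+\lambda a(\theta))$.

In general $a=\alpha_0+\sum_{i=1}^k\alpha_ia_i$, where each $a_i$ is carried by an event. By the case just proved, we may choose these events with arbitrarily small upper probabilities. By (i), the complement of their union then contains a precise event of positive mass. Split it into precise events $Y_1,\dots,Y_k$ of equal mass. Apply (ii) in $Y_i$ to $a_i$, with $\beta=\delta\alpha_i$ and $\delta>0$ small. The union of the resulting events carries $a$, so the first case applies.
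\end{proof}

\begin{proposition}[Segments or Everything]\label{propB}
If the precise events do not form an algebra, then $\sC=\Seg_\lambda$ for some $\lambda>0$, or $\sC=\All$.
\end{proposition}

\begin{proof}
By Lemma \ref{segments}, we may assume that some member of $\sC$ has dimension at least two. We show that $\sC=\All$.

\emph{Step 1.} The following statement is false:
\begin{equation}\tag{$*$}
\text{for all parameters $a,b$, every maximizer of $a$ on $\Theta$ maximizes $a+b$.}
\end{equation}
Indeed, under $(*)$ every parameter $b$ is constant on the maximizers of $a$. Parameters separate the points of $\Theta$, so every nonconstant function $E_\theta f$ has a unique maximizer. By our assumption there are parameters $a,b$ with $1,a,b$ linearly independent. By $(*)$, both $a$ and $b$ have the same maximizer as $a+b$. Likewise $a$ and $-b$ have the same maximizer. Then one point maximizes both $b$ and $-b$, which is impossible.

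For the next two steps, let $a,b$ be arbitrary parameters. Lemma \ref{carry} gives events with $\theta(A)=\frac12(1+\lambda a(\theta))$ and $\theta(B)=\frac12(1+\lambda b(\theta))$. Thus
\begin{equation}\label{sum}
\tfrac\lambda2(a+b)(\theta)=\theta(A\cap B)-\theta(A^c\cap B^c).
\end{equation}

\emph{Step 2: $\lambda=1$.} Otherwise put $L=(1+\lambda)/(1-\lambda)$, so that $\uP\le L\lP$ by Lemma \ref{segments}. Let $\theta_+$ be any maximizer and $\theta_-$ any minimizer of $a$. We have $\theta_+\le L\theta_-$ on all events, with equality on $A$. So equality holds on every $D\subseteq A$, and
\[
\theta_+(D)=L\theta_-(D)\ge L\lP(D)\ge\uP(D).
\]
Similarly, $\theta_+(D)=\theta_-(D)/L\le\lP(D)$ for $D\subseteq A^c$. Hence $\theta_+$ maximizes \eqref{sum}. This proves $(*)$, a contradiction.

\emph{Step 3: some precise event has a vacuous partition into three events.} Since $\lambda=1$, every event $D$ contains a precise event of mass $\lP(D)$, by Lemma \ref{carry}(i). Given a precise $Z$ and an event $C$, choose a precise $Z'\subseteq Z\setminus C$ of mass $|Z|-\uP(Z\cap C)$. Then both $Y=Z'$ and $Y=Z\setminus Z'$ satisfy
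\begin{equation}\label{zeroone}
\uP(Y\cap C)\in\{0,|Y|\}.
\end{equation}
This property passes to precise subevents of $Y$. Treating in turn the four cells $C$ generated by $A$ and $B$, we partition $\Omega$ into precise pieces $Y$ of positive mass that satisfy \eqref{zeroone} for all four. The non-null sets $Y\cap C$ form a vacuous partition of $Y$.

Suppose the claim fails. Then each piece meets at most two cells. It meets each of $A,A^c,B,B^c$, since these have upper probability one. So it meets exactly $A\cap B$ and $A^c\cap B^c$, or exactly the other two cells. Hence $D=(A\cap B)\cup(A^c\cap B^c)$ is a union of pieces, and is precise. Now \eqref{sum} is at most $|D|$, with equality whenever $\theta(A)=1$. Again $(*)$ follows, a contradiction.

\emph{Step 4: every polytope is in $\sC$.} Fix $P_1,\dots,P_k\in\Delta_\X$, with $k\ge2$. By Step 3 and (O4), there are parameters $2t_i-1$ such that $(t_1(\theta),\dots,t_k(\theta))$ ranges over the whole probability simplex. Let $\gamma>0$ be small. Lemma \ref{carry}(iii) gives events of probabilities $2\gamma t_i(\theta)$. Their union has upper probability at most $2\gamma$, so it is disjoint from a precise event $Y$ with $|Y|\ge1-2\gamma$.

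As long as $|Y|\ge k\gamma$, choose disjoint precise $Y_{i,x}\subseteq Y$ of masses $\gamma P_i(x)$. By Lemma \ref{carry}(ii), choose $B_{i,x}\subseteq Y_{i,x}$ with
\[
\theta(B_{i,x})=\gamma P_i(x)\,t_i(\theta),
\]
and put $\xi=x$ on $B_{i,x}$. Because $\sum_it_i=1$, the union of all the $B_{i,x}$ is precise, with mass $\gamma$. Remove this union from $Y$ and repeat with the remaining precise event.

The procedure defines $\xi$ outside a precise event of mass less than $(k+2)\gamma$. Extend it arbitrarily. For every $\theta$, the distribution $\xi_\#\theta$ is within $(k+2)\gamma$ of $\sum_it_i(\theta)P_i$ in total variation. By (M3), the convex hull of the $P_i$ belongs to $\sC$. Polytopes are dense among credal sets, so $\sC=\All$.
\end{proof}

\subsection{When Precise Events Form An Algebra}\label{caseA}

Now assume that the precise events form an algebra. Mass is a finitely additive probability on it. Let
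\[
\mu_*(A)=\sup\{|Z|:Z\subseteq A,\ Z\text{ precise}\},\qquad \mu^*(A)=1-\mu_*(A^c),\qquad s(A)=\mu^*(A)-\mu_*(A).
\]
Then $\mu_*\le\lP\le\uP\le\mu^*$. By (O2), the quantities $\mu_*(A),\mu^*(A),s(A)$ depend only on the law of $A$. Each of them is additive over the decomposition $A=(A\cap Z)\cup(A\setminus Z)$ when $Z$ is precise.

Write $A_t=A\cap\Omega_t$, with $\Omega_t$ from (R2). The values of $\lP,\uP,\mu_*,\mu^*$ at $A_t$ are $1$-Lipschitz in $t$, and $s(A_t)\le t$.

\begin{lemma}[One Function Governs All Events]\label{gauge}
The ranges of $s$ and $2r$ are intervals containing $0$. There is an increasing homeomorphism $g$ from the first onto the second such that, for every event $A$,
\begin{equation}\label{envelopes}
\lP(A)=\mu_*(A)+\frac{s(A)-g(s(A))}2,\qquad \uP(A)=\mu_*(A)+\frac{s(A)+g(s(A))}2.
\end{equation}
In particular, $\mu_*(A)$ is a continuous function of the law of $A$.
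\end{lemma}

\begin{proof}
Put $\phi=c-(\mu_*+\mu^*)/2$. Adding a disjoint precise event, or removing a precise subevent, changes none of $r,s,\phi$. Taking complements preserves $r$ and $s$, and reverses the sign of $\phi$. We claim that
\begin{equation}\label{match}
r(A)=r(B),\quad \frac{s(A)+s(B)}2+|\phi(A)-\phi(B)|<1
\quad\Longrightarrow\quad s(A)=s(B),\quad\phi(A)=\phi(B).
\end{equation}
We may assume that $c(A)\le c(B)$. Then
\[
c(B)-c(A)=\mu_*(B)-\mu^*(A)+\frac{s(A)+s(B)}2+\phi(B)-\phi(A)<\mu_*(B)+\mu_*(A^c).
\]
So there are precise $Z\subseteq A^c$ and $Z'\subseteq B$ with $|Z|+|Z'|=c(B)-c(A)$. The events $A\cup Z$ and $B\setminus Z'$ have the same law, which proves \eqref{match}.

Apply \eqref{match} to $A_t$ and its complement. It shows that $\phi(A_t)=0$ whenever $|\phi(A_t)|<(1-t)/2$. Therefore $\{t\in[0,1):\phi(A_t)=0\}$ is open and closed in $[0,1)$, and it contains $0$. Letting $t\to1$ gives $\phi(A)=0$.

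It follows that $r(A)=r(B)$ always implies $s(A)=s(B)$: either \eqref{match} applies, or both values of $s$ equal one. If $r(A)<r(B)$, choose $t$ with $r(B_t)=r(A)$. Then $B\setminus\Omega_t$ is not precise, so
\[
s(B)=s(B_t)+s(B\setminus\Omega_t)>s(B_t)=s(A).
\]
Thus $2r=g(s)$ for a strictly increasing $g$. The paths $A_t$ show that both ranges are intervals, so $g$ is a homeomorphism. Together with $\phi=0$, this gives \eqref{envelopes} and $\mu_*=c-\frac12g^{-1}(2r)$.
\end{proof}

For a variable $\xi$ into $\X$ and a precise event $Z$, define $m_\xi^Z$ by M\"obius inversion from
\[
\mu_*(\{\xi\in B\}\cap Z)=\sum_{S\subseteq B}m_\xi^Z(S),\qquad B\subseteq\X.
\]
It is additive in $Z$, and its values sum to $|Z|$. Write $m_\xi=m_\xi^\Omega$. By Lemma \ref{gauge}, $m_\xi$ is a continuous function of the law of $\xi$. Call $S\subseteq\X$ \emph{admissible} if $m_\xi(S)>0$ for some $\xi$.

\begin{lemma}[The Mass Functions of the Model]\label{masses}
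Each $m_\xi^Z$ is nonnegative. Every mass function carried by admissible sets equals $m_\xi$ for some $\xi$. If $\uP=\mu^*$, then every variable $\xi$ has law $\mathcal B(m_\xi)$.
\end{lemma}

\begin{proof}
Let $n$ be the number of points of $\X$, and let $\delta>0$. Choose precise events $Z_x\supseteq\{\xi=x\}$ with $|Z_x|\le\mu^*(\xi=x)+\delta$. Then
\begin{equation}\label{tight}
\text{a precise subevent of $Z_x$ that is disjoint from $\{\xi=x\}$ has mass at most $\delta$.}
\end{equation}
The random set $\Sigma(\omega)=\{x:\omega\in Z_x\}$ contains $\xi$, and its level sets are precise. By \eqref{tight}, a precise subevent of $\{\xi\in B\}$ has mass at most $n\delta$ outside $\{\Sigma\subseteq B\}$. Hence
\[
0\le\mu_*(\{\xi\in B\}\cap Z)-\bigl|\{\Sigma\subseteq B\}\cap Z\bigr|\le n\delta .
\]
M\"obius inversion gives, uniformly in $Z$,
\begin{equation}\label{approx}
m_\xi^Z(S)=\bigl|\{\Sigma=S\}\cap Z\bigr|+O(\delta).
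\end{equation}
Letting $\delta\to0$ proves nonnegativity.

Suppose that $m_\xi(S)>0$, and let $\gamma>0$. Taking $Z=\{\Sigma=S\}$ with $\delta$ small, we get $|Z|>0$ and $m_\xi^Z(S)\ge(1-\gamma)|Z|$. Split $Z$ into small precise events. By additivity one of them satisfies the same inequality, so we may also assume that $|Z|\le\gamma$.

Now let $m$ be carried by admissible sets. Split $\Omega$ into precise events of masses $m(S)$. By (O3), tile the event belonging to $S$ with copies of the corresponding $Z$ and $\xi|_Z$, leaving a remainder of mass at most $\gamma$. This defines a variable whose mass function is $m+O(\gamma)$. Compactness of $\sC(\X)$, (O1) and continuity of $m_\xi$ give a variable with mass function exactly $m$.

Finally, assume that $\uP=\mu^*$. Fix $\xi$ and $f:\X\to\mathbb R$, and let $x_S$ maximize $f$ on $S$. By \eqref{tight}, a precise event disjoint from $A=\{\xi=x_\Sigma\}$ meets each $\{x_\Sigma=x\}$ in mass at most $\delta$. Thus $\uP(A)=\mu^*(A)\ge1-n\delta$. We have $f(\xi)\le\max_\Sigma f$, with equality on $A$. Consequently
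\[
\uE_\Theta f(\xi)=\sum_S\bigl|\{\Sigma=S\}\bigr|\max_Sf+O(\delta).
\]
By \eqref{approx}, letting $\delta\to0$ gives the upper expectation of $\mathcal B(m_\xi)$.
\end{proof}

\begin{proposition}[Pairs or Belief Functions]\label{propA}
If the precise events form an algebra, then $\sC$ is $\Seg_0$, a pair model, or $\Bel$.
\end{proposition}

\begin{proof}
Since $m_{T\circ\xi}=T_\#m_\xi$, if one set with $k$ points is admissible, so is every nonempty set with at most $k$ points in every state space. Also $s(\{\xi\in B\})=s_{m_\xi}(B)$. If only singletons are admissible, every event is precise, and $\sC=\Seg_0$.

Otherwise pairs are admissible, and Lemma \ref{masses} shows that $g$ is defined on all of $[0,1]$. Since $2r\le s$, we have $g(\sigma)\le\sigma$. Let $s(A)=\sigma$, and use (R2) to cut $A$ along precise events into $n$ parts, each with $s=\sigma/n$. A union of $k$ parts has $s=k\sigma/n$. The average of the indicators of all such unions is $(k/n)1_A$. Therefore $(k/n)g(\sigma)\le g(k\sigma/n)$. By continuity $g(\sigma)/\sigma$ is nonincreasing, so $g$ is a gauge. If no triple is admissible, Lemmas \ref{gauge} and \ref{masses} say that $\sC$ is a pair model with gauge $g$.

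Suppose that triples are admissible. Take $\xi$ into $\{1,2,3\}$ with $m_\xi(\{1,2,3\})=1$. By \eqref{envelopes}, the events $\{\xi=1\}$ and $\{\xi=2\}$ and their union all have lower probability $(1-g(1))/2$. Superadditivity forces $g(1)=1$. Since $g$ is a gauge, it is then the identity, and $\uP=\mu^*$.

The level sets of $\xi$ thus form a vacuous partition of $\Omega$. By (O4), there are vacuous partitions of $\Omega$ into any number of cells. For such a partition every proper union of cells has $\mu_*=0$, so its mass function is concentrated on the full set. Hence all nonempty sets are admissible, and Lemma \ref{masses} gives $\sC=\Bel$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{equiv}, inequality \eqref{quasi} implies gluing. Propositions \ref{propB} and \ref{propA} then give the list. The converse follows from Propositions \ref{examples} and \ref{equiv}.
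\end{proof}

\subsection{The Two Theories That Contain $\epsilon$-Contaminations}

\begin{corollary}[Belief Functions or All Credal Sets]\label{two}
Suppose that a model $\sC$ contains one $\epsilon$-contamination on at least three points or, more generally, one credal set for which $\lP+\uP$ is not additive. Then each of the conditions (a)--(d) in Proposition \ref{equiv} holds if and only if $\sC=\Bel$ or $\sC=\All$.
\end{corollary}

\begin{proof}
For a segment, $(\lP+\uP)/2$ is its midpoint. In a pair model, it is the mixture of the uniform distributions on the sets $S$, with weights $m(S)$. Both are additive. For an $\epsilon$-contamination, it equals $(1-\epsilon)P(A)+\epsilon/2$ on nonempty proper subsets $A$, which is not additive on three or more points. Apply Theorem \ref{main}.
\end{proof}

For example, the triangle inequality fails, with any constant, in each of the following models: cores of $k$-monotone lower probabilities for fixed $2\le k<\infty$, credal sets of dimension at most $k$ for fixed $k\ge2$, and convex hulls of at most $k$ distributions for fixed $k\ge3$. None of them is contained in $\Bel$, so the only larger model that repairs them is $\All$.

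\begin{remark}[On the Two Distances]
Both surviving distances are familiar. First, $W_p^\All$ is the Hausdorff distance $H_p$ induced by the classical $W_p$. Indeed, a plan couples each member of either marginal to a member of the other. Conversely, the couplings of cost at most $H_p^p$ with marginals in $\cP$ and $\cQ$ form a plan.

Second, $W_p^\Bel$ is the classical Wasserstein distance between mass functions, for the Hausdorff distance between subsets of $\X$. This is because the latter is the least value of $\max_Rd$ over sets $R$ with given projections.

On two points at distance one, $\Delta_\X$ and the uniform distribution have $W_1^\Bel=1$ and $W_1^\All=1/2$. Hence, among the models of Corollary \ref{two}, only $\All$ identifies the transport cost with the Hausdorff--Wasserstein distance, as envisaged in \cite{caprio}.

Between $\epsilon$-contaminations of $P$ and $Q$, both theories give $(1-\epsilon)W_1(P,Q)$, the value found in \cite{caprio}. For the upper bound, mix an optimal coupling with the set of all probabilities on the diagonal. For the lower bound, use $\uE_\cG d\ge\uE_\cP f-\uE_\cQ f$ for $1$-Lipschitz $f$, and classical duality.
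\end{remark}

\begin{corollary}[General State Spaces]\label{infinite}
Let $\sC$ assign to every measurable space a family of nonempty convex weak$^\star$-compact sets of finitely additive probabilities. Assume that $\sC$ is closed under measurable pushforwards, and under pointwise limits of nets of upper expectations on bounded measurable functions. If its restriction to finite spaces is a model that satisfies \eqref{quasi} and the hypothesis of Corollary \ref{two}, then $\sC$ consists either of all such sets, or of exactly those whose finite images are all cores of belief functions.
\end{corollary}

\begin{proof}
For a finite measurable partition $\pi$, let $T_\pi$ send each point to a chosen representative of its cell. Along refinements, $f\circ T_\pi\to f$ uniformly for every bounded measurable $f$. Hence $T_{\pi\#}\cP\to\cP$. So $\cP$ belongs to $\sC$ if and only if all its finite images do. Apply Corollary \ref{two}.
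\end{proof}

\section{Conclusion}\label{concl}

A theory of optimal transport that extends the classical one and admits $\epsilon$-contaminations can be based on belief functions or on all credal sets, and on no other closed family stable under pushforwards. The two are told apart by whether events with precise probabilities form an algebra. The choice is the same whether one asks for a metric, for gluing, or for a source on which Monge's and Kantorovich's problems agree.

One finer question is left open. We have determined the lower probabilities of the pair models with the gluing property, but we have not listed all such models with a given gauge. There can be several: for strictly concave $g$, the supremum in \eqref{marc} may be replaced by $\int_0^\infty g\bigl(m\{S:\operatorname{osc}_Sf>t\}\bigr)\,dt$. This does not affect Corollary \ref{two}, since no pair model contains a contamination on three points.

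\appendix

\section{On The Choice Of Hypotheses}\label{choice}

Suppose that plans were priced by lower expectations. A model with an imprecise member contains a credal set $\cP$ on $\{0,1\}\subset\mathbb R$ with $l=\lP(\{1\})<\uP(\{1\})=u$. A plan with a Dirac marginal is unique. As $M\to\infty$, the resulting distances from $\cP$ to $\delta_{-M}$ and to $\delta_M$ are
\[
\bigl((1-l)M^p+l(M+1)^p\bigr)^{1/p}=M+l+o(1),\qquad
\bigl((1-u)M^p+u(M-1)^p\bigr)^{1/p}=M-u+o(1).
\]
Their sum is eventually less than $2M$, the distance between the two Dirac measures. These plans live on two points, so the same computation applies to the Choquet integral with respect to their lower probabilities.

Corollary \ref{two} needs both (M1) and (M3). Without (M3), the polytopes are another family with the gluing property. Without (M1), fix $0<\epsilon<1$ and take the sets $(1-\epsilon)P+\epsilon\Delta_S$ with $P\in\Delta_S$. They can be glued by treating $P$ and $S$ separately. This family is close to the restricted problem of \cite{caprio}, but its only precise members are the Dirac measures.

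\section{Proof of Lemma \ref{rich}}\label{richproof}

A \emph{system} on an index set $I$ consists of finite sets $(\X_i)_{i\in I}$ and credal sets $\cG_J\in\sC(\X_J)$ that are consistent under projections. Here $J\subseteq I$ is finite and $\X_J=\prod_{i\in J}\X_i$. Start with $I_0=[0,1]$, $\X_t=\{0,1\}$, and the precise laws of $(1\{U\le t\})_{t\in J}$, where $U$ is uniform on $[0,1]$.

Given a system on $I_n$, a \emph{task} is a triple $\tau=(J,k,\cG)$, where $J\subseteq I_n$ is finite and $\cG\in\sC(\X_J\times\{1,\dots,k\})$ has first marginal $\cG_J$. Form $I_{n+1}$ by adding one new index for each task, with $\X_\tau=\{1,\dots,k\}$. We claim that the system extends to $I_{n+1}$ so that $\cG_{J\cup\{\tau\}}=\cG$ for every task.

Each consistency, extension or task requirement is a closed condition on the compact space $\prod_J\sC(\X_J)$, where $J$ runs over the finite subsets of $I_{n+1}$. Finitely many requirements involve only finitely many tasks and a finite set $J'\subseteq I_n$, which we take to contain the index sets of those tasks. To satisfy them, start from $\cG_{J'}$, glue on the tasks one at a time over their respective spaces $\X_J$, and take projections. Compactness proves the claim.

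Let $I=\bigcup_nI_n$ and $\Omega=\prod_{i\in I}\X_i$, and let $\mathcal F$ be the algebra of cylinders. Let $\Theta$ consist of the finitely additive probabilities whose marginal on each $\X_J$ lies in $\cG_J$. It is convex and compact. By consistency and compactness, its image on $\X_J$ is all of $\cG_J$. Every variable depends on finitely many coordinates, so this is a source for $\sC$. The events $\Omega_t=\{\omega_t=1\}$, $t\in I_0$, give (R2).

For (R1), write $\xi=T(\omega_J)$ with $J\subseteq I_n$, and let $\cG\in\sC(\X\times\Y)$ have first marginal $T_\#\cG_J$. Glue $\cG_J$ and $\cG$ over $\X$, and project to $\X_J\times\Y$. After numbering the points of $\Y$, this is a task, and its coordinate is the required variable $\eta$. \qed

\end{document}
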